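# The Treewidth of the Behavior Graphs of Real Time One Counter Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $B$ be the minimal, possibly infinite, state machine for the language of a deterministic real time one counter automaton (ROCA), and let $B_n$ be its initial segment of depth $n$. We determine the treewidth of $B_n$ up to a factor that depends only on the ROCA. The answer is a formula in the simultaneous rational approximations of ratios of logarithms of certain rational numbers, which can be computed from the ROCA.

It follows that the treewidth is either bounded, or of order $\log n$, or between $n^{c}$ and $n^{1-c}$ for some $c>0$ and all large $n$. All three cases occur, and one can decide which case holds. Only in the first does $B$ decompose into a control structure and a counter. For every $\varepsilon>0$ there is a ROCA for which the treewidth is $\Omega(n^{1-\varepsilon})$, although $B_n$ has $O(n)$ states.

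## 1 Introduction

We determine how far the behavior graph $B$ of a ROCA can be from a periodic machine. The learning algorithm of Fahmy and Roos [FR95] constructs the segment $B_n$ and looks in it for a repeating block of states. If $B$ is built from such a block, a bounded number of states suffices to cut $B_n$ into balanced parts. We ask how many states are really needed or, more exactly, how the treewidth of $B_n$ grows.

From a ROCA we compute finitely many groups of positive rationals, its *slope groups*. A slope group with basis $\gamma_1,\dots,\gamma_r>1$ contributes

$$\min_{1\le h\le n}\Big(h\ln\frac{en}{h}+n\max_j\Big\|h\,\frac{\ln\gamma_j}{\ln\gamma_1}\Big\|\Big),$$

where $h$ is an integer and $\|\cdot\|$ is the distance to the nearest integer. The treewidth of $B_n$ has the order of the largest contribution, and it is bounded if all the groups are trivial. Every finitely generated group of positive rationals occurs. In particular, the assertion of [FR95, Sections 2 and 3.6] that $B$ always has a repetitive structure and decomposes is false.

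Neider and Löding [NL10] proved periodicity of $B$ for visibly one counter languages. Bruyère, Pérez and Staquet [BPS22], who report that they could not follow the proofs of [FR95], proved it for a refinement of $B$ that also records counter values. Burkart, Caucal and Steffen [BCS96] showed that most of the more complex standard classes of infinite transition graphs are not closed under merging equivalent states. We know of no earlier estimate of the growth of treewidth under this operation. Our results concern the structure of $B$ and do not rule out efficient learning by other methods.

Several of our tools are borrowed. Linear relations between the counters of equivalent configurations go back to Valiant and Paterson [VP75]. We derive them from the independence level of Böhm, Göller and Jančar [BGJ13]. Lemma 3.2 adapts Jančar's semilinearity theorem [Jan00] to deterministic machines with reset. The rates $\log n$ and $\sqrt{n\log n}$ also appear in the work of Benjamini, Schramm and Timár [BST12] on separators in the hyperbolic plane and its product with a line. Continued fractions play a related role for warped cones over circle rotations [Saw17]. The Fourier averaging in Section 4.3 is a standard device of additive combinatorics.

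Section 2 explains the formula on an example. Section 3 defines the slope groups, and Section 4 proves the formula and its consequences. The lemmas of Section 3 are proved in an Appendix.

## 2 Cutting a Behavior Graph

For rationals $\gamma_1,\dots,\gamma_m>1$, put $\gamma_0=1$ and

$$L[\gamma_1,\dots,\gamma_m]=\{\mathtt a^k\,\mathtt c_j\,\mathtt b^{\lfloor\gamma_jk\rfloor}\,\#\;:\;k\ge0,\ 0\le j\le m\}.$$

A ROCA for $L[2]$ first counts the $\mathtt a$'s. After $\mathtt c_0$ it decrements on every $\mathtt b$, and after $\mathtt c_1$ on every second $\mathtt b$. The words $\mathtt a^k\mathtt c_1$ and $\mathtt a^{2k}\mathtt c_0$ lead to the same state of $B$, although they leave $k$ and $2k$ in the counter. Lemma 3.2 of [FR95] compares different control states only at counter values a bounded distance apart, so it does not account for such equivalences.

In $B$, contract the $\mathtt c_0$-transition leaving the state of each $\mathtt a^k$, and discard the final and dead states. What remains is the graph on the natural numbers in which $k$ is joined to $k+1$ and to $2k$. For $L[2,3]$ it is joined to $3k$ as well.

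To cut the first $n$ vertices of the latter graph, choose an integer $h$ and color $k$ according to whether the fractional part of $h\log_2k$ is below $1/2$. No edge from $k$ to $2k$ joins different colors. Roughly $h\log(n/h)$ edges from $k$ to $k+1$ do, and so do roughly $n\|h\log_23\|$ edges from $k$ to $3k$. We shall prove that cuts of this kind exist for every ROCA, and that no other cut is better by more than a constant factor.

## 3 Definitions and Properties of Behavior Graphs

### 3.1 The Automaton and its Behavior Graph

We use the model of [FR95]. A ROCA $A$ consists of a counter and a control structure with finite state set $Q$. For each state and letter there is a *zero rule* and a *nonzero rule*, and the counter value selects between them. A rule gives the next state and one instruction: increment, decrement, no change, or reset to zero. The counter starts at zero, and acceptance is by final state. A rule that would decrement zero is replaced by a move to a rejecting sink.

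For a configuration $g=(q,i)$, let $L(g)$ be the language accepted from $g$. We write $g\equiv g'$ if $L(g)=L(g')$.

**Definition 3.1** The *behavior graph* $B$ is the machine whose states are the equivalence classes of reachable configurations. $B_n$ is the submachine induced by the states reached by words of length at most $n$. We say that $B$ *decomposes* if it is isomorphic to the reachable part of the configuration graph of some ROCA, that is, of the product of some control structure with the counter.

Thus $B$ depends only on the language of $A$, and $B_n$ has at most $|Q|(n+1)$ states. From now on $A$ is fixed. Implied constants may depend on $A$ and on fixed choices made for it, but never on $n$.

### 3.2 Treewidth

We write $\operatorname{tw}$ and $\operatorname{pw}$ for the treewidth and pathwidth of the underlying undirected graph. Deleting the dead state changes either by at most one.

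A *path decomposition* is a sequence of vertex sets, called bags, in which each vertex occupies a nonempty interval of bags and each edge lies within some bag. The pathwidth is the least possible size of the largest bag, minus one. Of treewidth we need only the inequality $\operatorname{tw}\le\operatorname{pw}$ and the following fact [CFK+15, Section 7.6].

**Separator property.** Let the vertices of a finite graph $G$ have nonnegative masses with sum $1$. Then they can be partitioned into $S,V_0,V_1$ so that $|S|\le\operatorname{tw}(G)+1$, no edge joins $V_0$ to $V_1$, and each of $V_0,V_1$ has mass at most $2/3$.

### 3.3 The Types of a ROCA

We add auxiliary configurations $(q,\infty)$. They obey the nonzero rules and keep the value $\infty$ until a reset occurs. The *independence level* $\operatorname{il}(q,i)$ is the length of a shortest word in the symmetric difference of $L(q,i)$ and $L(q,\infty)$. It is $\infty$ if these languages are equal.

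Given integers $T$ and $P$, a *type* is a set of the form $\{(q,i): i\ge T,\ i\equiv i_0 \pmod P\}$.

**Lemma 3.1** One can compute $T\ge1$ and a multiple $P$ of $|Q|!$ with the following properties.

(a) In each type, either all configurations are reachable or none is.

(b) On each type $u$, either $\operatorname{il}=\infty$ throughout, or $\operatorname{il}(q,i)=\alpha_ui+\beta_u$ with computable rationals $\alpha_u\ge1$ and $\beta_u$.

(c) Equivalent configurations with counters at least $T$ have the same independence level.

Fix such $T$ and $P$. A type is *live* if $\operatorname{il}$ is finite on it, and *active* if it is live and reachable. A configuration is live or active if it belongs to such a type. By (b) and (c), an equivalence class contains at most one member of each live type. The configurations that are not live accept only finitely many different languages, since each accepts some $L(q,\infty)$ or some $L(q,i)$ with $i<T$.

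For live types $u,v$, let $E_{uv}$ be the set of counter values of those members of $u$ that are equivalent to a member of $v$. If $i\in E_{uv}$, the equivalent member of $v$ has counter

$$(\alpha_ui+\beta_u-\beta_v)/\alpha_v.\tag{1}$$

**Lemma 3.2** Each $E_{uv}$ is ultimately periodic, and a description of it can be computed.

**Lemma 3.3** Let $(q,i)$ be active, with $i$ sufficiently large.

(a) It is reached by a word of length $O(i)$.

(b) It is joined to $(q,i+P)$ by an undirected path of $O(1)$ transitions between active configurations.

### 3.4 The Slope Groups

**Definition 3.2** The *slope graph* has the active types as vertices and has two kinds of edges.

- A *step edge* of slope $1$ goes from $u$ to $v$ if some transition leads from a member of $u$ to a member of $v$.
- An *equivalence edge* of slope $\alpha_u/\alpha_v$ goes from $u$ to $v$ if $E_{uv}$ is infinite.

Loops and parallel edges are allowed. An edge traversed backwards has the reciprocal slope, and the slope of a walk is the product of the slopes of its edges. The *slope group* $\Gamma_K$ of a connected component $K$ is the group of slopes of the closed walks at a vertex of $K$.

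This group does not depend on the vertex. To compute it, take a spanning tree of $K$. Choose rational weights $w_u\ge1$ so that, for each tree edge from $u$ to $v$ of slope $\lambda$, the *reduced slope* $\lambda w_v/w_u$ equals $1$. Weights cancel along closed walks, so the reduced slopes of the edges of $K$ generate $\Gamma_K$.

Hence $\Gamma_K$ is free abelian of finite rank, and a basis can be computed by factoring the generators. The *rank of $A$* is the largest rank of a slope group, or $0$ if there are no active types.

**Lemma 3.4** For any rationals $\gamma_1,\dots,\gamma_m>1$, the language $L[\gamma_1,\dots,\gamma_m]$ is accepted by a ROCA whose slope graph is connected and whose slope group is generated by $\gamma_1,\dots,\gamma_m$.

### 3.5 The Large Scale Structure of the Behavior Graph

Choose $T'\ge T$ above all elements of those sets $E_{uv}$ that are finite. A state of $B$ is *outer* if all its configurations are active and have counter at least $T'$. The other states form the *core*. The core is finite, so all but finitely many active configurations lie in outer states.

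The types occurring in an outer state are pairwise joined by equivalence edges. Each outer state therefore belongs to one component $K$. The *height* of an active configuration $(q,i)$ of type $u$ is $w_ui$. The height $H(x)\ge1$ of an outer state $x$ is the least height of its configurations.

**Lemma 3.5**

(a) Only $O(1+t)$ outer states have their height in a given interval of length $t$. The outer states of $B_n$ have height $O(n)$.

(b) If a transition leads from an outer state $x$ to an outer state $y$, then both belong to the same component $K$, and $H(y)=\gamma H(x)+O(1)$ with $\gamma$ in a fixed finite subset of $\Gamma_K$. The subgraph induced by the outer states has bounded degree.

(c) Fix a type in $K$, and let $x_0,x_1,\dots$ be the states containing its members, in order of increasing counter. These states are distinct. Fix $\gamma\in\Gamma_K$ and $b>0$. If $k$ is large and $|k'-\gamma k|\le b$, then $x_k$ and $x_{k'}$ are joined by an undirected path of $O(1)$ outer states, each reached by a word of length $O(k)$.

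## 4 The Treewidth of the Behavior Graph of a ROCA

### 4.1 The Width Theorem

If $\Gamma_K$ is trivial, put $W_K(n)=1$. Otherwise fix any basis $\gamma_1,\dots,\gamma_r>1$ of $\Gamma_K$, let $\theta_j=\ln\gamma_j/\ln\gamma_1$, and put

$$W_K(n)=\min_{h\in\{1,\dots,n\}}\Big(h\ln\frac{en}{h}+n\max_j\|h\theta_j\|\Big).$$

Let $W(n)=\max_KW_K(n)$, with $W(n)=1$ if there are no active types. We shall often use that $h\ln(en/h)$ is increasing in $h$ on $(0,n]$.

**Theorem 4.1** For every ROCA, both $\operatorname{tw}(B_n)+1$ and $\operatorname{pw}(B_n)+1$ are $\Theta(W(n))$.

It suffices to bound the pathwidth from above and the treewidth from below.

### 4.2 Proof of the Upper Bound

By Lemma 3.5(b), no transition joins outer states of different components. We may therefore treat the outer states of each component $K$ separately, concatenate the resulting decompositions, and add the core to every bag.

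If $\Gamma_K$ is trivial, transitions between these states change the height by at most a constant $b$. The bags $\{x:k\le H(x)\le k+b+1\}$, $k=0,1,\dots$, then form a path decomposition of bounded width.

Otherwise let $h$ attain the minimum in $W_K(n)$, and put $\epsilon=\max_j\|h\theta_j\|$. Place each state on the circle $\mathbb R/\mathbb Z$ at

$$\varphi(x)=h\log_{\gamma_1}H(x)\bmod 1.$$

Each $\gamma$ in Lemma 3.5(b) is a fixed product of powers of the $\gamma_j$, so $\|h\log_{\gamma_1}\gamma\|=O(\epsilon)$. Also $\ln H(y)=\ln H(x)+\ln\gamma+O(1/H(x))$. Hence there is a constant $c$ such that every transition from $x$ to $y$ satisfies

$$\|\varphi(y)-\varphi(x)\|\le c\,(\epsilon+h/H(x)).$$

Let $I_x$ be the closed arc with center $\varphi(x)$ and this radius. It is the whole circle if the radius is at least $1/2$.

We count the arcs containing a given point $z$. There are $O(h)$ states of height below $h$. The remaining heights fall into $O(\ln(en/h))$ ranges $[R,2R)$, where $R=2^kh=O(n)$.

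In one such range, $z\in I_x$ forces $h\log_{\gamma_1}H(x)$ to lie within $\rho=c(\epsilon+h/R)=O(1)$ of $z+\mathbb Z$. This confines $H(x)$ to $O(h)$ intervals, each of length $O(\rho R/h)$. By Lemma 3.5(a), these contain $O(h+\rho R)=O(h+\epsilon R)$ states. Summing over the ranges, the number of arcs containing $z$ is

$$O\big(h\ln(en/h)+\epsilon n\big)=O(W_K(n)).$$

Now let $z$ run through the points $\varphi(x)\in[0,1)$ in increasing order, and take the bags $\{x:0\in I_x\text{ or }z\in I_x\}$. An arc avoiding $0$ is an interval, so each state occupies consecutive bags. A transition from $x$ to $y$ lies in the bag for $z=\varphi(y)$. This is a path decomposition of width $O(W_K(n))$. □

### 4.3 Proof of the Lower Bound

Let $n$ be large and put $s=\operatorname{tw}(B_n)+1$. Fix a component $K$ with nontrivial slope group. We must show that $W_K(n)=O(s)$. To do so we turn a separator into a function on the circle and find $h$ among its frequencies.

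**The separator.** Write $\gamma=\gamma_1$ and $m=\max_j\lceil\theta_j\rceil$, and take $x_0,x_1,\dots$ from Lemma 3.5(c). Let $J$ be the largest integer with $N=\gamma^J\le c_0n$. The constant $c_0\le1$ is chosen so small that $B_n$ contains all the states and paths used below, whose indices $k$ are $O(N)$. Note that $N=\Theta(n)$.

Since $W_K(n)\le2n$, we may assume $s\le c_1N$ for a constant $c_1>0$ as small as we wish. Put $\Lambda=\ln(N/s)$, which is then as large as we wish.

Give $x_k$ a mass equal to the measure of $\{z\in[0,1):\lfloor\gamma^{J+z}\rfloor=k\}$, and give all other states mass $0$. Each mass is $O(1/N)$, and their sum is $1$. Let $S,V_0,V_1$ be given by the separator property. For real $y\ge1$, put $f(y)=1$ if $x_{\lfloor y\rfloor}\in V_1$, and $f(y)=0$ otherwise.

Apply Lemma 3.5(c) to the group elements $1,\gamma_1,\dots,\gamma_r$, with $b=1+\max_j\gamma_j$. If $f(k)\ne f(k')$, the path from $x_k$ to $x_{k'}$ meets $S$. Then $x_k$ is within bounded distance of $S$ in the outer subgraph. That subgraph has bounded degree, so this happens for only $O(s)$ values of $k$. The finitely many small $k$ add $O(1)=O(s)$. Thus on the interval $[1,\gamma^{J+m+1}]$:

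- $f$ has $O(s)$ jumps;
- for each $j$, the set of $y$ with $f(y)\ne f(\gamma_jy)$ has measure $O(s)$.

**Functions on the circle.** For integers $l\ge0$, define $F_l(z)=f(\gamma^{l+z})$ for $0\le z<1$, and extend it with period $1$. Write $F=F_J$, and let $|\cdot|_1$ be the $L^1$ norm on the circle.

The mean of $F$ is the mass of $V_1$. The mass of $S$ is $O(s/N)$, so for small $c_1$ this mean lies in $[1/4,2/3]$. As $F$ takes only the values $0$ and $1$, Parseval's identity gives

$$\sum_{h\ne0}|\hat F(h)|^2\ge\frac3{16}.\tag{2}$$

The substitution $y=\gamma^{l+z}$ shrinks measure by a factor of at least $\gamma^l\ln\gamma$. Therefore

$$|F_{l+1}-F_l|_1=O(s\gamma^{-l})\qquad(0\le l\le J+m).\tag{3}$$

For the same reason, $F(z)=f(\gamma^{J+z+\theta_j})$ for all $z\in[0,1)$ outside a set of measure $O(s/N)$. The right side equals $F_{J+t}(z+\theta_j)$, where $t=\lfloor z+\theta_j\rfloor\le m$. By (3), each such $F_{J+t}$ is within $O(s/N)$ of $F$. So there is a number $\delta=\Theta(s/N)$ with

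$$|F(\cdot+\theta_j)-F|_1\le\delta\qquad(1\le j\le r).\tag{4}$$

**A function with few jumps.** Put $\eta=1/32$. Summing (3), we find a constant $c_2\ge1$ such that $|F_l-F|_1\le\eta$ whenever $c_2s\le\gamma^l\le N$. For small $c_1$ there are at least $\Lambda/(2\ln\gamma)$ such values of $l$.

For one of them, $f$ has only $O(s/\Lambda)$ jumps in $(\gamma^l,\gamma^{l+1})$. It has at least one, since $F$ is not within $\eta$ of the constant $0$ or $1$. Closing the interval into a circle adds at most one jump. Hence $F_l$ has $\nu$ jumps on the circle, where $1\le\nu=O(s/\Lambda)$.

A shift by $\xi$ changes $F_l$ on a set of measure at most $\nu|\xi|$. By the triangle inequality,

$$|F(\cdot+\xi)-F|_1\le3\eta\qquad(0\le\xi\le\eta/\nu).\tag{5}$$

**The frequency.** Let $M=\lceil\eta/(r\delta)\rceil$. Consider the random shift

$$\sigma=\xi+k_1\theta_1+\dots+k_r\theta_r,$$

where $\xi$ is uniform on $[0,\eta/\nu]$, each $k_j$ is uniform on $\{0,\dots,M-1\}$, and all are independent. By (4) and (5), we always have $|F(\cdot+\sigma)-F|_1\le4\eta=1/8$.

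The difference takes values in $\{-1,0,1\}$, so its squared $L^2$ norm obeys the same bound. Write $\mathbf e(z)=\exp(2\pi\sqrt{-1}\,z)$. Taking expectations in Parseval's identity gives

$$\sum_{h\ne0}|\hat F(h)|^2\,\big(2-2\operatorname{Re}\mathbb E\,\mathbf e(h\sigma)\big)\le\frac18.$$

By (2), some integer $h\ne0$ has $|\mathbb E\,\mathbf e(h\sigma)|>1/2$. By conjugation we may take $h>0$. This expectation is a product of factors of modulus at most $1$, so each factor has modulus above $1/2$. Direct integration and summation give

$$|\mathbb E\,\mathbf e(h\xi)|\le\frac{\nu}{\pi\eta h},\qquad|\mathbb E\,\mathbf e(hk_j\theta_j)|\le\frac1{2M\|h\theta_j\|}.$$

Consequently $\|h\theta_j\|<1/M=O(s/N)$ for every $j$, and $h\le c_3s/\Lambda$ for a constant $c_3$ independent of $c_1$. For small $c_1$ we have $c_3s/\Lambda\le n$. Since $n=O(N)$,

$$W_K(n)\le\frac{c_3s}{\Lambda}\ln\frac{en\Lambda}{c_3s}+O\Big(\frac{ns}{N}\Big)=O(s).$$

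This completes the proof of Theorem 4.1. □

### 4.4 The Possible Rates of Growth

Say that $\gamma_1,\dots,\gamma_r$ *have exponent* $\omega$ if there is a $c>0$ such that every nonzero $b\in\mathbb Z^r$ satisfies

$$\Big|\sum_jb_j\ln\gamma_j\Big|\ge c\,|b|^{-\omega},\qquad\text{where }|b|=\max_j|b_j|.$$

We use two results from number theory.

**(N1)** Multiplicatively independent positive rationals have some finite exponent (Baker and Fel'dman; see [Bak75, Theorem 3.1]).

**(N2)** For each $r$ and every sufficiently large integer $M$, the numbers $1+j/M$, $1\le j\le r$, have exponent $r+1$. This is a special case of [CC85, Theorem I]. That theorem is applied at $x=1/M$, with $\varepsilon=1$, to the $G$-functions $\ln(1+jx)$, which together with $1$ are linearly independent over $\mathbb Q(x)$.

**Lemma 4.1** If the chosen basis of $\Gamma_K$ has $r\ge2$ elements and has exponent $\omega\ge r-1$, then $W_K(n)=\Omega\big(n^{(r-1)/(\omega+1)}\big)$.

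**Proof.** Given $h$, let $\epsilon=\max_j\|h\theta_j\|$, and let $p_j=O(h)$ be an integer nearest to $h\theta_j$. On $\{0,\dots,X\}^r$ the form $\sum b_jp_j$ takes $O(Xh)$ values. By the pigeonhole principle it vanishes at some nonzero $b\in\mathbb Z^r$ with $|b|=O(h^{1/(r-1)})$. Then

$$h\Big|\sum_jb_j\theta_j\Big|=\Big|\sum_jb_j(h\theta_j-p_j)\Big|\le r|b|\epsilon.$$

Hence $\epsilon=\Omega(h|b|^{-\omega-1})=\Omega(h^{1-\kappa})$, where $\kappa=(\omega+1)/(r-1)>1$. Either $h\ge n^{1/\kappa}$ or $nh^{1-\kappa}\ge n^{1/\kappa}$. In both cases $h+n\epsilon=\Omega(n^{1/\kappa})$. □

**Theorem 4.2** The rank $r$ of a ROCA is computable, and every value $r\ge0$ occurs.

(i) If $r=0$, then $\operatorname{tw}(B_n)$ is bounded.

(ii) If $r=1$, then $\operatorname{tw}(B_n)=\Theta(\log n)$.

(iii) If $r\ge2$, then $\operatorname{tw}(B_n)=O\big(n^{1-1/r}(\log n)^{1/r}\big)$, and $\operatorname{tw}(B_n)=\Omega(n^c)$ for some $c>0$ depending on the ROCA.

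**Proof.** Lemmas 3.1 and 3.2 make the slope graph computable. Lemma 3.4, applied to the first $r$ primes, gives rank $r$.

Part (i) is immediate from Theorem 4.1. For a group of rank one, $\theta_1=1$ and so $W_K(n)=\ln(en)$. This gives (ii).

For a group of rank $r\ge2$, put $X=(n/\ln n)^{1-1/r}$. Dirichlet's approximation theorem gives $1\le h\le X$ with $\|h\theta_j\|=O(X^{-1/(r-1)})$ for $2\le j\le r$. Both terms in $W_K(n)$ are then $O(n^{1-1/r}(\ln n)^{1/r})$. Groups of smaller rank satisfy smaller bounds. The lower bound follows from (N1) and Lemma 4.1. □

**Corollary 4.1** For every $\varepsilon>0$ there is a ROCA with $\operatorname{tw}(B_n)=\Omega(n^{1-\varepsilon})$. No ROCA has $\operatorname{tw}(B_n)=\Omega(n)$.

**Proof.** Take $L[1+1/M,\dots,1+r/M]$ with $r\ge2$ and $M$ as in (N2). By (N2) the generators are independent, so they form a basis. Lemmas 3.4 and 4.1 and Theorem 4.1 give treewidth $\Omega(n^{(r-1)/(r+2)})$, and $r$ is arbitrary. The second statement follows from Theorem 4.2. □

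The *irrationality exponent* $\mu$ of an irrational $\theta$ is the infimum of the $\kappa$ such that $\|h\theta\|\ge h^{1-\kappa}$ for all large $h$. The next result shows that number theory cannot be removed from the answer.

**Corollary 4.2** Let $B$ be the behavior graph of $L[2,3]$, and let $\mu$ be the irrationality exponent of $\log_23$. Then

$$0<\limsup_{n\to\infty}\frac{\operatorname{tw}(B_n)}{\sqrt{n\ln n}}<\infty
\qquad\text{and}\qquad
\liminf_{n\to\infty}\frac{\ln\operatorname{tw}(B_n)}{\ln n}=\frac1\mu.$$

**Proof.** Put $\theta=\log_23$. The upper limit is finite by Theorem 4.2. If $q$ is the denominator of a convergent of $\theta$, then $\|h\theta\|\ge1/(2q)$ for $1\le h<q$. Take $n=\lceil q^2\ln q\rceil$ with $q$ large. Considering $h<q$ and $h\ge q$ separately gives $W(n)\ge\frac12q\ln q=\Omega(\sqrt{n\ln n})$.

We have $2\le\mu<\infty$ by Dirichlet's theorem and (N1). If $\kappa>\mu$, then $\|h\theta\|=\Omega(h^{1-\kappa})$, and $W(n)=\Omega(n^{1/\kappa})$ as in Lemma 4.1. If $1<\kappa<\mu$, infinitely many $h$ satisfy $\|h\theta\|<h^{1-\kappa}$. For these, $n=\lceil h^\kappa\rceil$ gives $W(n)=O(n^{1/\kappa}\ln n)$. □

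### 4.5 When the Behavior Graph Decomposes

We finally identify the case in which the decomposition sought in [FR95] exists.

**Corollary 4.3** The behavior graph of a ROCA decomposes if and only if the ROCA has rank $0$. In particular the property is decidable, and it fails for $L[2]$.

**Proof.** The configuration graph of a ROCA has bounded pathwidth: let the $i$th bag hold the configurations with counter $0$, $i$ or $i+1$. By Theorem 4.2, decomposition therefore implies rank $0$.

Conversely, suppose all reduced slopes are $1$. Then $w_u=w_v$ along step edges, and $\alpha_u/w_u=\alpha_v/w_v$ along equivalence edges. Transitions between outer states change the height by at most a constant $b$. Choose $\Delta>b$ so that every $\Delta/w_u$ is an integer multiple of $P$ and of the periods of all the sets $E_{uv}$. On each active type $u$ define

$$\tau(q,i)=(q,i+\Delta/w_u).$$

Let $g\in u$ and $g'\in v$ be active with large counters. Then $g\equiv g'$ if and only if $\tau g\equiv\tau g'$. Indeed, both statements are false if $E_{uv}$ is finite. Otherwise $g\equiv g'$ says that the counter of $g$ is in $E_{uv}$ and that $\operatorname{il}(g)=\operatorname{il}(g')$, and $\tau$ affects neither condition.

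So $\tau$ acts on the outer states of large height. It preserves finality and adds $\Delta$ to the height. For large $M$ and all $k\ge0$, it maps

$$X_k=\{x\text{ outer}:M+k\Delta\le H(x)<M+(k+1)\Delta\}$$

bijectively onto $X_{k+1}$.

Let $x\in X_k$ and $g\in x$, and let $a$ be a letter. If $a$ takes $g$ to an active configuration, then $(\tau x)a=\tau(xa)$. Otherwise $a$ resets the counter or takes $g$ into a type that is not live. In that case $xa$ is in the core and $(\tau x)a=xa$.

Let $Y$ be the finite set of states outside all the $X_k$. It contains the core, and hence the initial state. Build a control structure on $Y\cup X_0$, in which $(y,0)$ stands for $y\in Y$ and $(x,k)$ stands for $\tau^kx$. Its initial and final states are those inherited from $B$.

For large $M$, transitions from $Y\cup X_0$ end in $Y\cup X_0\cup X_1$. The zero rules copy them, using no change or increment. Transitions from $X_1$ end in $X_0$, $X_1$, $X_2$ or the core. The nonzero rules copy them, using decrement, no change, increment or reset respectively. By the behavior of $\tau$ on transitions, these rules are correct for all $k\ge1$. States of $Y$ occur only with counter $0$. The reachable configuration graph is therefore isomorphic to $B$. □

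## Appendix

### Standard Facts

**(A1)** Equivalence of deterministic one counter automata is decidable [VP75]. This covers the languages $L(q,i)$ and $L(q,\infty)$. A reset is a loop of silent decrements, and the value $\infty$ can be kept in the finite control.

**(A2)** The letter counts of a context-free language form an effectively semilinear set [Par66]. The semilinear sets are effectively the Presburger definable ones [GS66]. In particular, a definable set of natural numbers is ultimately periodic. A definable partial function of one variable is eventually affine or undefined on each residue class of some modulus.

**(A3)** In a pushdown system, the configurations reachable from a regular set form an effectively regular set. So do those from which a regular set can be reached [Büc64, BEM97]. The same therefore holds for ultimately periodic sets in one counter systems. Rules may have ultimately periodic guards, since the finite control can track a residue and handle small values.

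### Proof of Lemma 3.1

Call a run *positive* if it uses only nonzero rules and no reset. A word $w$ with a positive run from $(q,i)$ to $(p,j)$ takes $(q,\infty)$ to $(p,\infty)$. Hence

$$\operatorname{il}(q,i)\le|w|+\operatorname{il}(p,j).\tag{6}$$

On any word, the runs from $(q,i)$ and $(q,\infty)$ use the same rules until the first counter reaches zero. If this never happens, they end in the same control state. If it happens by a reset, they merge. It follows that

$$\operatorname{il}(q,i)=\min\{|w|+\operatorname{il}(p,0):w\text{ has a positive run from }(q,i)\text{ to }(p,0)\}.$$

In particular $\operatorname{il}(q,i)\ge i$.

For fixed $p,q$ and a new letter $\mathtt z$, the words $\mathtt z^iw$ for which such a run exists form a context-free language. The finitely many values $\operatorname{il}(p,0)$ are computable by (A1) and exhaustive search. By (A2), the finite part of $\operatorname{il}(q,\cdot)$ is effectively Presburger definable. This gives (b), and (A3) gives (a). Both survive increasing $T$ and replacing $P$ by a multiple.

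For (c), take $T$ so large that any two different languages $L(p,\infty)$ and $L(q,\infty)$ differ on a word shorter than $T$. Suppose $(p,i)\equiv(q,j)$ with $i,j\ge T$. Both independence levels are at least $T$, so $L(p,\infty)$ and $L(q,\infty)$ agree on all words shorter than $T$. They are therefore equal, and the two independence levels coincide. □

### Proof of Lemma 3.2

Call a pair of configurations *aligned* if both are live and they have the same independence level. We first show that equivalence of pairs that are not aligned is effectively Presburger definable.

If both members are live, they are inequivalent by Lemma 3.1(c). Otherwise one member accepts a language $U$ from the finite list $L(p,\infty)$, $L(p,j)$ with $j<T$. It suffices to define the set of configurations accepting such a $U$.

- Those with counter below $T$ are found by (A1).
- A type with control state $q$ that is not live is included or excluded as a whole, according to whether $U=L(q,\infty)$.
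- A live $(q,i)$ can accept $U$ only if $U\ne L(q,\infty)$. Then $i\le\operatorname{il}(q,i)$, which is the length of a shortest word distinguishing these two languages. This leaves finitely many candidates, which (A1) decides.

An aligned pair is determined by its types $u,v$ and its first counter $i$. Call it *bad* if exactly one member is final, or if some letter takes it to a pair that is neither aligned nor equivalent. An aligned pair is inequivalent exactly when it can reach a bad pair through aligned pairs. To see this, follow a distinguishing word until it ends or until alignment is lost. The converse is immediate.

Regard $(u,v)$ as a control state and $i$ as a counter. A step between aligned pairs involves no reset, since $T\ge1$, so it changes $i$ by at most one. The existence of the aligned pair $(u,v,i)$, its badness, and the availability of each step are Presburger conditions on $i$. They are therefore ultimately periodic.

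By (A3), the set of $i$ for which the pair exists and cannot reach a bad pair is effectively ultimately periodic. By Lemma 3.1(c), this set is $E_{uv}$. □

### Proof of Lemma 3.3

In each active type fix one $(q,i)$ with $i\ge T+|Q|$, and fix a run reaching it. For $t=T,\dots,T+|Q|$, mark the last moment at which the counter equals $t$. The marks occur in this order. From the first mark on, the run is positive and its counter is at least $T$.

Two marks have the same control state. So the run ends with

$$(p,t)\xrightarrow{\,y\,}(p,t+d)\xrightarrow{\,z\,}(q,i),\qquad1\le d\le|Q|.$$

Since $d$ divides $P$, the word $y^{1+kP/d}z$ has a positive run from $(p,t)$ to $(q,i+kP)$ for every $k\ge0$. This proves (a).

All configurations on these runs are reachable and have counter at least $T$. By (6) their independence levels are finite, so they are active. The runs for $k=0$ and $k=1$ together join $(q,i)$ to $(q,i+P)$. Adding a multiple of $P$ to all counters preserves transitions and types, which proves (b). □

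### Proof of Lemma 3.4

A state $p$ counts the $\mathtt a$'s. On $\mathtt c_j$ the machine enters *loop $j$*. This loop reads $\mathtt b$'s and decrements on the $\lfloor\gamma_jt\rfloor$th one, for $t=1,2,\dots$. The pattern is periodic because $\gamma_j$ is rational, so the loop is finite. Loop $0$ has a single state.

With counter zero, a loop rejects on $\mathtt b$ and moves to the final state on $\#$. All other moves lead to the sink.

The active types are those of $p$ and the reachable types of the loops. Their members accept nonempty languages, while the corresponding $L(q,\infty)$ are empty. A configuration with control state $p$ is equivalent to no other. A configuration of loop $j$ with counter $i$ accepts a single word, of length $\gamma_ji+O(1)$. Hence $\alpha_u=\gamma_j$ on that loop.

Give weight $1$ to the types of $p$, and weight $\gamma_j$ to those of loop $j$. The step edges from $p$ to loop $j$ then have reduced slope $\gamma_j$. All other edges have reduced slope $1$.

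The edges of reduced slope $1$ already connect the slope graph. The letter $\mathtt a$ links the types of $p$, and $\mathtt c_0$ links them to all types of loop $0$. Every loop configuration is equivalent to one of loop $0$, so each remaining active type has an equivalence edge to a type of loop $0$. These edges thus contain a spanning tree, and the slope group is generated by the $\gamma_j$. □

### Proof of Lemma 3.5

(a) The heights in each type form an arithmetic progression, and there are finitely many types. A state of $B_n$ contains a configuration with counter at most $n$.

(b) Let $g$ be a configuration of least height in $x$. Its successor $g'$ lies in $y$, so it is active, and a step edge leads from the type of $g$ to that of $g'$. Let $g''$ be a configuration of least height in $y$. An equivalence edge leads from the type of $g'$ to that of $g''$.

Each of these two moves multiplies the height by the reduced slope of its edge, up to an additive constant. For the second move this follows from (1). This gives the formula for $H(y)$.

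The outer neighbors of an outer state therefore have their heights in boundedly many intervals of bounded length. Part (a) now bounds the degree.

(c) The $x_k$ are distinct because an equivalence class contains at most one member of a live type.

Let a *move* be a transition between active configurations, taken in either direction, or a jump to an equivalent active configuration. Consider an edge of the slope graph, traversed from $u$ to $v$ with slope $\lambda$. From any member of $u$ with large counter $i$, boundedly many moves reach a member of $v$ with counter $\lambda i+O(1)$:

- For a step edge one move suffices, since nonzero rules do not depend on the counter value.
- For an equivalence edge, in either direction, $E_{uv}$ is infinite. By Lemma 3.2 it has bounded gaps. We reach a counter value in $E_{uv}$ by Lemma 3.3(b), jump, and apply (1).

Start at the member of the fixed type that lies in $x_k$, and follow a closed walk of slope $\gamma$. We return to that type at index $\gamma k+O(1)$. Boundedly many further uses of Lemma 3.3(b) bring us to index $k'$.

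All counters along the way are $\Theta(k)$. For large $k$ the corresponding states are therefore outer, and by Lemma 3.3(a) they are reached by words of length $O(k)$. Jumps do not change the state of $B$, so the moves give the required path. □
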